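# Branch-and-bound with the optimal accuracy exponent for sums of quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a sum of $r$ lower semicontinuous quasiconvex functions over a compact convex set of fixed dimension $n$. This class contains sums of convex–concave ratios, the $L_q$ problem of Kuno and Masaki, and their robust variants in computer vision. We prove that the bound obtained by minimizing each term separately certifies optimality, to within $\varepsilon$ times its initial gap, on a cover by $O(\varepsilon^{-n-\delta})$ polytopes, for every $\delta>0$. For nonnegative terms, this gives relative error $\varepsilon$. The constant depends only on $n$ and $\delta$, and no Lipschitz or algebraic assumption is made. A randomized algorithm, whose answer is always correct, finds the solution and the cover in $O(r\varepsilon^{-n-\delta})$ expected operations. Here a minimization or separation subproblem on at most $2n+2$ terms counts as one operation. The exponent $n$ is optimal for such covers, even if the terms are bounded by arbitrary convex underestimators.

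**Key words:** Global optimization, sum-of-ratios optimization, quasiconvex programming, branch-and-bound, cuttings.

## 1 Introduction

Many estimation problems in multiple-view geometry have a few variables and a large number of quasiconvex error terms. If the largest error is to be minimized, this structure is well understood. Linear programming in fixed dimension takes linear time [18], and Amenta, Bern and Eppstein [1] showed that a maximum of quasiconvex functions can be minimized with an expected linear number of small subproblems. Statistical considerations, however, usually call for the sum of the errors, which can have many local minima.

Kuno and Masaki [13] treated sums of powers of absolute linear ratios by branching in the variable space and minimizing each term separately on each rectangle. They proved convergence, and observed that the number of branchings did not grow with the number of ratios, up to 1,200 of them. This raises the question of whether such a weak bound can always prove near-optimality on a number of regions that depends only on the dimension and the tolerance.

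We show that it can, and that quasiconvexity of the terms is the only structure needed. In fixed dimension $n$, for lower semicontinuous quasiconvex terms on a compact domain, $O(\varepsilon^{-n-\delta})$ polytopes reduce the gap of the bound to an $\varepsilon$ fraction of its initial value. They can be found with an expected number of small subproblems that is linear in the number of terms. The exponent $n$ is best possible for such covers. The regions must be adapted to the instance, since rectangles admit no such bound.

In the next section, we define the problem and discuss earlier work. Section 3 develops a subdivision rule and a merging rule, describes the algorithm, and proves the main result, Theorem 3.10. In Section 4, we give the lower bounds and conclude the paper.

## 2 Sum-of-quasiconvex optimization problem

Let $S\subset\mathbb R^n$ be an $n$-simplex, and consider

$$\left|\begin{array}{ll}\text{minimize}&F(\mathbf x)=\displaystyle\sum_{i=1}^r f_i(\mathbf x)\\ \text{subject to}&\mathbf x\in S,\end{array}\right.\tag{1}$$

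where $f_i:S\to\mathbb R\cup\{+\infty\}$. We assume throughout that $F$ is finite somewhere, and that every *level set* $\{\mathbf x\in S\mid f_i(\mathbf x)\le s\}$ is closed and convex. A closed convex constraint can be included as a term with values $0$ and $+\infty$. Let $F^*$ denote the optimal value.

The *termwise bound* on a polytope $Q\subseteq S$ and the *initial gap* are

$$\beta(Q)=\sum_{i=1}^r\min_Q f_i,\qquad \Gamma=F^*-\beta(S).$$

For $0<\varepsilon<1$, an *$\varepsilon$-certificate* consists of a point $\mathbf x$ with $F(\mathbf x)<\infty$ and a cover of $S$ by polytopes $Q$, each satisfying

$$F(\mathbf x)-\beta(Q)\le\varepsilon\Gamma.$$

Its *size* is the number of polytopes. A certificate proves that $F(\mathbf x)\le F^*+\varepsilon\Gamma$. If the terms are nonnegative, then $\Gamma\le F^*$, and so $F(\mathbf x)\le(1+\varepsilon)F^*$.

Earlier guarantees are of other kinds. Algorithms that branch on the values of the ratios [4], and approximation schemes for low-rank functions [20], are designed for few terms. A uniform grid gives a bound that depends on Lipschitz constants, which are uncontrolled when denominators are small. Aronov and Har-Peled [3] approximate the least number of violated linear constraints in near-linear time by sampling. Their answer is correct with high probability, and we claim no novelty for finding a probably good point in this way. Cuttings [5] give certificates when the level sets are bounded by few hyperplanes. They rely on bounded VC-dimension, which general convex sets lack even in the plane.

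### 2.1 Sums of ratios in computer vision

On a compact convex domain, let $a_i\ge0$ be convex and $b_i>0$ concave, both continuous. Let $\psi_i\ge0$ be nondecreasing and lower semicontinuous. Then

$$f_i(\mathbf x)=\psi_i\bigl(a_i(\mathbf x)/b_i(\mathbf x)\bigr)\tag{2}$$

has closed convex level sets. Taking $a_i$ to be the absolute value of an affine function, $b_i$ affine and $\psi_i(s)=s^q$ gives the problem of [13]. Taking $a_i$ to be a norm of an affine map gives the reprojection errors of triangulation, resectioning and homography estimation [12]. The function $\psi_i$ may be a Huber, Cauchy or truncated loss, or the indicator of $s>s_0$, which counts outliers. Our bounds are uniform over all these choices, including the choice of $q$.

### 2.2 Elementary operations

We count real arithmetic, random draws and each of the following as one operation.

- **(O1)** Evaluate one term at a point, or minimize it over a simplex.
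- **(O2)** Given at most $2n+2$ terms, with numbers $\ell_i$ and $e_i>0$, find the lexicographically smallest $(\theta,\mathbf x)\in[0,\infty)\times S$ such that $f_i(\mathbf x)\le\ell_i+\theta e_i$ for these terms.
- **(O3)** Given at most $2n+1$ nonempty level sets or simplices with no common point, enclose each in an open halfspace so that the halfspaces have no common point.

The halfspaces in (O3) exist, as one sees by strictly separating the sets, one at a time, from the intersection of the others. We take their selection to be measurable. None of these subproblems grows with $r$. The model affects only the running time, and our bounds on the size of certificates do not depend on it.

## 3 Branch-and-bound algorithm

We first construct a subdivision that reduces the gap by a constant factor on every subregion. Repeating it gives a polynomial bound with a poor exponent. We then show how to merge the subregions that survive pruning, which brings the exponent down to $n+\delta$.

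We use the $\epsilon$-net theorem, the $\epsilon$-approximation theorem, Sauer's lemma and the centerpoint theorem in their standard forms [16, 21]. The dimension $n$ is fixed from now on.

### 3.1 Minimax subdivision rule

A subproblem carries a vector $\boldsymbol\ell\in\mathbb R^r$ of termwise bounds, with $\ell_i\ge\min_S f_i$. For a polytope $Q\subseteq S$, write

$$\langle\boldsymbol\ell\rangle=\sum_i\ell_i,\qquad \ell_i^Q=\max\{\ell_i,\min_Qf_i\},\qquad U(\mathbf x)=\sum_i\max\{f_i(\mathbf x)-\ell_i,0\}.$$

Draw independent exponential variables $E_1,\dots,E_r$ of mean one. Let $(\theta,\boldsymbol\omega)$ be the lexicographically smallest point of $[0,\infty)\times S$ satisfying

$$f_i(\boldsymbol\omega)\le\ell_i+\theta E_i,\qquad i=1,\dots,r.\tag{3}$$

Estimating a sum by a maximum with exponential weights is a familiar device (see e.g. [2]). Problem (3) is a quasiconvex program. Its solution is determined by a *basis* of at most $h=2n+1$ constraints, and the solution and a basis can be found in $O(r)$ expected operations [1, 17].

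We need the Poisson form of the sampling lemma [7].

**Lemma 3.1.** *Let constraints be drawn by a Poisson process with nonatomic intensity. Suppose that the lexicographically smallest point satisfying them exists and is determined by at most $k$ of them. Then the set of constraints violated by this point has expected intensity at most $k$.*

*Proof.* By the Mecke equation [14], this expectation equals the expected number of drawn constraints that are violated by the optimum of the other drawn constraints. Each such constraint belongs to every determining subset. □

**Proposition 3.2.** *Let $\kappa=1/(64h)$. Given $\boldsymbol\ell$ and an $n$-simplex $\Delta\subseteq S$, one can find in $O(r)$ expected operations a point $\boldsymbol\omega$ with $F(\boldsymbol\omega)<\infty$, and a subdivision of $\Delta$ into $O(1)$ $n$-simplices $\Delta'$, each satisfying*

$$\langle\boldsymbol\ell^{\Delta'}\rangle-\langle\boldsymbol\ell\rangle\ \ge\ \kappa U(\boldsymbol\omega)\ \ge\ \kappa\bigl(F(\boldsymbol\omega)-\langle\boldsymbol\ell\rangle\bigr).\tag{4}$$

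*Proof.* The second inequality holds at every point. If $\min U=0$, then (3) gives $U(\boldsymbol\omega)=0$, and we return $\Delta$ itself. Otherwise $\theta>0$ always.

Regard $E_i$ as the first point of a unit Poisson process on $(0,\infty)$, each point $e$ of which imposes $f_i\le\ell_i+\theta e$. The constraints violated by $(\theta,\boldsymbol\omega)$ have intensity $U(\boldsymbol\omega)/\theta$. By Lemma 3.1 and Markov's inequality, $\Pr[U(\boldsymbol\omega)>8h\theta]\le1/8$. Let $a>0$ satisfy $\Pr[\theta<a]\le1/4\le\Pr[\theta\le a]$. Then

$$\Pr[U(\boldsymbol\omega)\le8ha]\ge1/8.\tag{5}$$

For $i$ in the basis, the sets $\{f_i\le\ell_i+\theta E_i/2\}$ have no common point. Enclose them in open halfspaces $H_i$ by (O3). Say that the draw *crosses* an $n$-simplex $\Delta'$ if the boundary of some $H_i$ meets the interior of $\Delta'$.

Fix a simplex $\Delta'$ that is crossed with probability at most $1/2$, and put $v_i=\ell_i^{\Delta'}-\ell_i$. When it is not crossed, it is disjoint from some $H_i$, so that $v_i>\theta E_i/2$. Hence

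$$\frac12\le\Pr[\theta<a]+\sum_i\Pr[E_i<2v_i/a]\le\frac14+\frac2a\sum_iv_i,$$

which gives $\sum_iv_i\ge a/8$.

Now make a sufficiently large constant number of independent draws. Cut $\Delta$ by all their hyperplanes, triangulate the parts, and keep the $\boldsymbol\omega$ with the least value of $U$. The sets of draws crossing a simplex form a range space of bounded VC-dimension. By the $\epsilon$-net theorem, with probability at least $3/4$ every resulting simplex has crossing probability at most $1/2$. By (5), $U(\boldsymbol\omega)\le8ha$ with probability at least $3/4$. These two events imply (4). We check (4) using (O1), and repeat if it fails. □

We call this procedure *split*. Let $z$ denote the incumbent value, updated with every $\boldsymbol\omega$ returned.

**Corollary 3.3.** *There is $c=c(n)\ge1$ such that, for every fixed $T\ge2$, one can in $O(r)$ expected operations update $z$ and cover $S$ by at most $T^c$ simplices $\Delta$ satisfying*

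$$z-\langle\boldsymbol\ell^\Delta\rangle\le T^{-3}\bigl(z-\langle\boldsymbol\ell\rangle\bigr).$$

*Proof.* For any $z\le F(\boldsymbol\omega)$, inequality (4) gives $z-\langle\boldsymbol\ell^{\Delta'}\rangle\le(1-\kappa)(z-\langle\boldsymbol\ell\rangle)$. Apply *split* recursively to $(\Delta',\boldsymbol\ell^{\Delta'})$ for $O(\log T)$ levels, stopping where the bound is infinite. □

### 3.2 Cuttings sensitive to dimension

The merging rule needs a cutting in which a convex set meets few cells unless it is cut in many independent directions. Polynomial partitioning [8] has a property of this kind for flats, with curved cells, and the weak cuttings of [10] are also related. We need the property for all convex sets.

A *cell* is a nonempty open convex polyhedron. A *dissection* is a finite set of disjoint cells with dense union in $\mathbb R^n$, together with a finite *pool* of hyperplanes. A *flat of the pool* is a nonempty intersection of some of these hyperplanes, and $\mathbb R^n$ counts as one. The *rank* of a nonempty convex set is the largest codimension of a flat of the pool that meets it. The *complexity* of a dissection is its total number of cells, facets and pool hyperplanes.

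All weighted families are finite, with nonnegative weights. "Linear time" means linear in the number of members, with the other parameters fixed. An *$m$-hyperplane* is a hyperplane whose equation involves only $x_1,\dots,x_m$. We shall prove the following statement by induction on $m$.

**A($m$).** *Let $\delta>0$ and $T\ge1$. For any family of $m$-hyperplanes of total weight at most $1$, one can find in linear time a dissection with these properties:*

- *each cell meets hyperplanes of total weight at most $1/T$;*
- *each convex set of rank $k$ meets $O(T^{k+\delta})$ cells, where the constant depends only on $n$ and $\delta$;*
- *the complexity is bounded in terms of $n,\delta,T$.*

The first lemma passes from hyperplanes to convex sets that overlap little. Its use of centerpoints follows Har-Peled and Jones [9].

**Lemma 3.4.** *Assume* A($m$). *For each $\delta>0$ and all sufficiently large $t$, there is a positive integer $b$ with the following property. Let a family of cells, defined by $m$-hyperplanes, have total weight at most $3$. Suppose that every point lies in members of total weight at most $t^{1-b}$. Then there is a dissection, of complexity bounded in terms of $n,\delta,t$, whose cells each meet members of total weight at most $1/t$, and such that*

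$$\text{every convex set of rank }k\text{ meets at most }t^{k+\delta}\text{ cells.}\tag{6}$$

*If the members have a bounded number of facets, it can be found in linear time.*

*Proof.* Let $\mu=\lceil(n+1)\ln(24t)\rceil$. An *enlargement* of a member $K$ is an intersection $K'$ of at most $\mu$ of its defining halfspaces, possibly $\mathbb R^n$.

Let $\nu$ be any finitely supported probability measure. Take a multiset $V$ that approximates $\nu$ to within $1/(24t)$ on all intersections of at most $\mu$ halfspaces, with $|V|$ bounded in terms of $n,t$. Choose a centerpoint of each nonempty submultiset of $V$. This gives at most $\Lambda=\Lambda(n,t)$ points. Fix $b$ so that $\Lambda t^{1-b}\le1/(4t)$.

The members containing one of these points have weight at most $1/(4t)$, and we enlarge them to $\mathbb R^n$. Any other member has a defining halfspace that omits the centerpoint of $V$, and hence omits at least a $1/(n+1)$ fraction of $V$. Repeat with the remaining points. After at most $\mu$ steps, at most a $1/(24t)$ fraction remains, so the resulting enlargement has $\nu(K')\le1/(12t)$. With $w_K$ denoting the weights, we obtain

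$$\sum_Kw_K\,\nu(K')\le\frac1{2t}.\tag{7}$$

Give each facet hyperplane the weight of its member. Using A($m$), find an auxiliary dissection whose cells each meet facet hyperplanes of weight at most $1/(4t)$, and pick a test point in each cell. By (7) and the minimax theorem, there is a random choice of enlargements for which each test point is covered by expected weight at most $1/(2t)$. Divide the weight of each member among its enlargements according to these probabilities. Every point of every auxiliary cell is then covered by enlargements of weight at most $3/(4t)$.

The hyperplanes defining the enlargements have total weight at most $3\mu$. After scaling, apply A($m$) to them with $\delta/2$ and $T=12\mu t$. Each resulting cell $P$ meets hyperplanes of weight at most $1/(4t)$, and contains a point $\mathbf p$ of some auxiliary cell. An enlargement that meets $P$ either contains $\mathbf p$ or has a hyperplane meeting $P$. Thus $P$ meets weight at most $1/t$. Since $\mu=O(\log t)$, property (6) holds for large $t$.

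If the number of facets is bounded, so is the number of test points. Members whose halfspaces have the same traces on the test points can be treated alike. The minimax problem is then a linear program of bounded size. □

We shall apply this lemma twice, in the following framework. Fix $0<\delta<1$, $t\ge2$ and $b$, and let $L\ge2$. An open set $X$ is given, with disjoint open subsets called *clusters* at each level $s=0,\dots,L+b$. The clusters of each level have dense union in $X$, and each cluster of level $s\ge1$ lies in one of level $s-1$.

The *pieces* of depth $0$ are the clusters of level $b$. Each piece $Y$ of depth $\sigma<L$ is given a dissection $\mathscr P_Y$ satisfying (6). Its *children*, which are pieces of depth $\sigma+1$, are the nonempty sets

$$Y\cap P\cap Z,\qquad P\in\mathscr P_Y,\quad Z\text{ a cluster of level }\sigma+b+1.$$

The pieces of each depth are disjoint and open, and have dense union in $X$.

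Counting clusters and cells separately would double the exponent. The next lemma avoids this loss. Roughly, a cluster cut in $j$ directions meets a flat of codimension $j$, and such a flat meets correspondingly few clusters.

**Lemma 3.5.** *Let $C$ be convex, $0\le k\le n$, and $A=aL^a$ for a constant $a\ge1$. Suppose that:*

(i) *there are at most $A$ pieces of depth $0$, each piece has at most $A$ children, and each pool has at most $A$ flats;*

(ii) *if $Y$ has depth $\sigma<s\le L$, and $\Phi$ is a flat of codimension $j$ of the pool of $\mathscr P_Y$, then the clusters $Z$ of level $s$ with*

$$\operatorname{conv}(Y\cap Z\cap C)\cap\Phi\ne\emptyset$$

*lie in at most $At^{(k-j)(s-\sigma)}$ clusters of level $s-1$, and there are none if $j>k$.*

*Then $C$ meets $O(t^{(k+3\delta)L})$ pieces of depth $L$, where the constant depends only on $n,\delta,t,b,a$.*

*Proof.* Let $N_s$ be the number of pieces of depth $s$ that meet $C$. Put $\gamma=\delta/n$, and suppose that $s\le L$ and $\gamma^ns>n$.

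Take $\mathbf x\in C$ in a piece of depth $s$. Let $Y_\sigma$ and $Z_u$ be the piece of depth $\sigma$ and the cluster of level $u$ containing $\mathbf x$. Let $\rho(\sigma,u)$ be the rank of $\operatorname{conv}(Y_\sigma\cap Z_u\cap C)$ in $\mathscr P_{Y_\sigma}$.

Start with $(\sigma,u)=(0,s)$. Whenever an integer $\tau$ satisfies

$$\sigma\le\tau\le s-\gamma(s-\sigma),\qquad\rho(\tau,u-1)>\rho(\sigma,u),$$

replace $(\sigma,u)$ by $(\tau,u-1)$. The rank increases each time, so there are at most $n$ replacements. At the end, $s-\sigma\ge\gamma^ns$ and $u\ge s-n>\sigma$. With $j=\rho(\sigma,u)$, we also have

$$\rho(\tau,u-1)\le j\qquad\text{for }\sigma\le\tau\le s-\gamma(s-\sigma).\tag{8}$$

We count the possible pieces $Y_s$ for each of the at most $(n+1)^2L$ triples $(\sigma,u,j)$. There are $N_\sigma$ choices of $Y_\sigma$, and at most $A$ choices of a flat attaining the rank $j$. By (ii), there are then at most $At^{(k-j)(s-\sigma)}$ choices of $Z_{u-1}$.

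It remains to choose $Y_{\tau+1}$, given $Y_\tau$, for $\tau=\sigma,\dots,s-1$. If $\tau+b+1\le u-1$, the cluster defining $Y_{\tau+1}$ is determined by $Z_{u-1}$. The cell defining it meets $\operatorname{conv}(Y_\tau\cap Z_{u-1}\cap C)$. By (6) and (8), this leaves at most $t^{j+\delta}$ choices, except at no more than $\gamma(s-\sigma)$ steps, where it leaves at most $t^{n+\delta}$. At most $b+n+1$ steps have $\tau+b+1>u-1$, and each allows at most $A$ choices.

Multiplying these numbers gives

$$\frac{N_s}{t^{(k+2\delta)s}}\le(n+1)^2LA^{b+n+3}\max_{\sigma\le(1-\gamma^n)s}\frac{N_\sigma}{t^{(k+2\delta)\sigma}}.$$

Starting from $s=L$, we reach a bounded depth after $O(\log L)$ iterations, and there $N_s\le A^{s+1}$. Therefore $N_L\le e^{O(\log^2L)}t^{(k+2\delta)L}$, which proves the lemma. □

**Proposition 3.6.** A($m$) *holds for $m=0,\dots,n$.*

*Proof.* There are no $0$-hyperplanes, so A($0$) is trivial. Assume A($m-1$), let $0<\delta<1$, and take $t\ge2$ and $b$ from Lemma 3.4. Let $L\ge2$ be least with $t^L\ge2T$. We may assume that the family is nonempty.

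*Clusters.* For $s=L+b,\dots,1$, in this order, choose a nonempty set $R_s$ of $O(Lt^s)$ hyperplanes of the family such that every segment missing them meets weight at most $t^{-s}$. This is an $\epsilon$-net, computable in linear time [15]. After choosing $R_s$, add weight $1/(L+b)$ to the family, spread evenly over $R_s$. The final total weight is at most $2$.

The clusters of level $s$ are the cells of the arrangement of $R_1\cup\dots\cup R_s$ in $X=\mathbb R^n$. All weight added after the choice of $R_s$ lies on this arrangement. Hence a segment in a cluster of level $s$ meets final weight at most $t^{-s}$.

*Dissections.* We ensure that each piece $Y$ of depth $\sigma$ is a cell meeting hyperplanes of weight at most $2t^{-\sigma}$. This holds for $\sigma=0$.

Given $Y$, fix $\mathbf y\in Y$. For each hyperplane $H$ meeting $Y$, let $H^+$ be an open side of $H$ not containing $\mathbf y$. Let $K_H$ consist of the points that agree with some point of $H^+\cap Y$ in the first $m-1$ coordinates. It is a cell defined by $(m-1)$-hyperplanes.

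Suppose that a point lies in several sets $K_H$, and choose a corresponding point in each $H^+\cap Y$. Each of these halfspaces contains one of the two chosen points with extreme $m$th coordinate. Thus $H$ meets one of the two segments joining these points to $\mathbf y$. Since $Y$ lies in a cluster of level $\sigma+b$, these hyperplanes have weight at most $2t^{-\sigma-b}$.

Lemma 3.4, with weights multiplied by $t^\sigma$, now supplies $\mathscr P_Y$. A child that meets $H$ also meets $K_H$, so each child meets weight at most $t^{-\sigma-1}$.

*Counting.* We output the pieces of depth $L$, with the union of all sets $R_s$ and all local pools as the pool. Let $C$ be convex of rank $k$ for this pool.

Because of the added weights, a piece $Y$ of depth $\sigma\le s$ meets $O(L^2t^{s-\sigma})$ hyperplanes of $R_1\cup\dots\cup R_s$. This gives (i) of Lemma 3.5 with $A=O(L^{2n})$.

The clusters in (ii) correspond to distinct sign patterns of these hyperplanes on the convex set $Y\cap C\cap\Phi$, which is empty if $j>k$. Suppose that $i$ of the hyperplanes take all $2^i$ strict sign patterns there. The image of this set under their affine functions is convex and meets every open orthant of $\mathbb R^i$. It therefore contains the origin in its interior. So the hyperplanes cut $\Phi$ in a flat of codimension $j+i$ that meets $C$, and $i\le k-j$. Sauer's lemma bounds the number of patterns by $O(L^2t^{s-\sigma})^{k-j}$, which proves (ii).

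Thus $C$ meets $O(T^{k+3\delta})$ output cells, and we rename $3\delta$ as $\delta$. For fixed $T$, there are boundedly many pieces, and the pieces and the sets $K_H$ have boundedly many facets. The complexity and time bounds follow. □

### 3.3 Merging rule

Consider a weighted family of convex sets. Let $\varphi(P)$ be the weight of the members disjoint from $P$, and write $\varphi(\mathbf x)=\varphi(\{\mathbf x\})$. Let $d(\mathbf x,\mathbf y)$ be the weight of the members containing exactly one of the two points. This is a pseudometric, and $|\varphi(\mathbf x)-\varphi(\mathbf y)|\le d(\mathbf x,\mathbf y)$. If $\lambda(\mathbf x,\mathbf y)$ is the weight of the members containing $\mathbf x$ but not $\mathbf y$, then

$$d(\mathbf x,\mathbf y)=2\lambda(\mathbf x,\mathbf y)+\varphi(\mathbf x)-\varphi(\mathbf y).\tag{9}$$

Although the VC-dimension is unbounded, near-minimizers of $\varphi$ satisfy a packing bound like Haussler's [11]. The proof uses the thinning method of Clarkson and Shor [6].

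**Lemma 3.7.** *Let $D=\operatorname{conv}\{\mathbf p_1,\dots,\mathbf p_J\}$ have dimension at most $k\le n$, and let $0<a\le W$. Suppose that, for all $i\ne i'$ and $\mathbf y\in D$,*

$$\varphi(\mathbf p_i)\le\varphi(D)+W,\qquad\varphi(\mathbf p_i)\le\varphi(\mathbf y)+a,\qquad d(\mathbf p_i,\mathbf p_{i'})>6a.$$

*Then $J\le6(2nW/a)^k$.*

*Proof.* Discard the members disjoint from $D$. Replace each other member by the convex hull of the points $\mathbf p_i$ that it contains. The last two hypotheses remain valid, the members are compact, and now $\varphi(\mathbf p_i)\le W$.

Sample the members by a Poisson process with intensity $1/W$ per unit weight. Let $\mathbf y$ be the lexicographically smallest point of $D$ in all sampled members, when there is one. The events $d(\mathbf p_i,\mathbf y)\le3a$ are disjoint. It suffices to show that each has probability at least $(a/2nW)^k/6$.

Fix $i$. First sample the members containing $\mathbf p_i$ with the higher intensity $2n/a$, and let $\mathbf y'$ be the resulting smallest point. By Helly's theorem, $\mathbf y'$ is determined by at most $k$ samples. Lemma 3.1 gives $\mathbb E\,\lambda(\mathbf p_i,\mathbf y')\le a/2$. By Markov's inequality and (9), $d(\mathbf p_i,\mathbf y')\le3a$ with probability at least $1/2$.

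Now keep each sample with probability $a/2nW$, which produces intensity $1/W$. The determining samples survive with probability at least $(a/2nW)^k$. Independently, with probability at least $1/e$, no member omitting $\mathbf p_i$ is sampled. If both events occur, then $\mathbf y=\mathbf y'$. □

**Proposition 3.8.** *Fix $\delta>0$ and $c\ge1$. There are arbitrarily large $T$ with the following property. Let a family of cells have total weight at most $T^c$, with at most $T^c$ facets each. Suppose that $\varphi(\mathbf x)\ge1-T^{-2}$ for all $\mathbf x\in S$. Then $S$ can be covered, in linear time, by polytopes $P\subseteq S$ such that*

- *every $P$ satisfies $\varphi(P)\ge1-2/T$;*
- *all but at most $T^{n+\delta}$ of them satisfy $\varphi(P)\ge1$;*
- *the numbers of polytopes and facets are bounded in terms of $n,\delta,c,T$.*

*Proof.* We may assume $\delta<1$, and it suffices to obtain the exponent $n+5\delta$. Take $t$ large in terms of $n,\delta,c$, and take $b$ from Lemma 3.4 for $m=n$. Put $T=t^L$ and $\eta=T^{-2}$, where $L\ge b+1$ is large. Note that $\eta\le t^{-s}$ for $s\le L+b+1$.

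*Pruning.* Apply A($n$) to the weighted facet hyperplanes, scaled by $T^{-2c}$, with parameter $T^{2c+2}$. Intersect the cells with the interior of $S$, and call the nonempty results *atoms*. There are at most $T^{c'}$ atoms, where $c'\ge1$ depends only on $n,c$. For $\mathbf x,\mathbf y$ in an atom $P$,

$$d(\mathbf x,\mathbf y)\le\eta,\qquad\varphi(\mathbf x)\le\varphi(P)+\eta.$$

Output the closures of the atoms with $\varphi(P)\ge1$. Since the members are open, taking closures does not change $\varphi$. On the remaining atoms, $|\varphi(\mathbf x)-1|\le\eta$.

*Clusters.* Pick a point in each remaining atom, and give distinct atoms the distance $\tilde d=d+\eta$ between their points. Mendel and Naor [19, Theorem 1.1] proved that, for $0<\alpha<1$, every $J$-point metric space has a subset of at least $J^{1-\alpha}$ points that is equivalent to an ultrametric with distortion at most $128/\alpha$.

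Apply this repeatedly with $\alpha=\delta/c'$. Each application removes at least a $T^{-\delta}$ fraction of the atoms left. We obtain $O(T^\delta\log T)$ groups, each carrying an ultrametric $d'$ with

$$\tilde d\le d'\le(128/\alpha)\tilde d.$$

Fix one group, and let $X$ be its union. For $s\le L+b+1$, the clusters of level $s$ are the unions of the classes of the equivalence relation $d'\le t^{-s}$. Put $c_0=4n+6$. We claim:

(a) if $Z$ has level $s$, $\mathbf x\in Z$ and $\mathbf p\in\operatorname{conv}Z$, then $d(\mathbf x,\mathbf p)\le c_0t^{-s}$;

(b) for $s\ge1$, two points of $X$ at distance at most $(8c_0+12)t^{-s}$ lie in the same cluster of level $s-1$.

For (a), points of $Z$ are within $2t^{-s}$ of each other, and $\mathbf p$ is a convex combination of $n+1$ of them. A member omitting $\mathbf p$ omits one of these. Hence $\lambda(\mathbf x,\mathbf p)\le2(n+1)t^{-s}$, and (9) applies with $\varphi(\mathbf x)-\varphi(\mathbf p)\le2\eta$. Claim (b) holds once $t\ge(128/\alpha)(8c_0+15)$.

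*Dissections.* We ensure that each piece $Y$ of depth $\sigma$ satisfies

$$\varphi(\operatorname{conv}Y)\ge1-2t^{-\sigma}.\tag{10}$$

This is trivial for $\sigma=0$. Given $Y$, fix $\mathbf y\in Y$. Consider the nonempty sets $K\cap\operatorname{conv}Y$, where $K$ is a member omitting $\mathbf y$. They are cells, of total weight

$$\varphi(\mathbf y)-\varphi(\operatorname{conv}Y)\le3t^{-\sigma}.$$

By (a), each point lies in weight at most $c_0t^{-\sigma-b}\le t^{1-b-\sigma}$ of them. Lemma 3.4, with weights multiplied by $t^\sigma$, supplies $\mathscr P_Y$. The convex hull of a child $Y'$ lies in $\operatorname{conv}Y$ and in one cell of $\mathscr P_Y$. Therefore

$$\varphi(\operatorname{conv}Y')\ge\varphi(\mathbf y)-t^{-\sigma-1}\ge1-2t^{-\sigma-1}.$$

*Counting.* We verify the hypotheses of Lemma 3.5 for $C=\mathbb R^n$ and $k=n$. Let $Y$ be a piece of depth $\sigma$, or let $Y=X$ and $\sigma=0$. Let $\sigma<s\le L+b+1$, and let $\Phi$ be any flat of codimension $j$.

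For each cluster $Z$ of level $s$ such that $\operatorname{conv}(Y\cap Z)$ meets $\Phi$, choose a point $\mathbf p_Z$ in the intersection. By (a), $\varphi(\mathbf p_Z)\le1+(c_0+1)t^{-s}$. Put

$$a=(c_0+2)t^{-s},\qquad W=(c_0+3)t^{-\sigma},$$

and select a maximal set of the points $\mathbf p_Z$ with mutual distances greater than $6a$. Their convex hull lies in $\Phi\cap\operatorname{conv}Y$. By (10) and the lower bound on $\varphi$, Lemma 3.7 applies. At most $6(4n)^nt^{(n-j)(s-\sigma)}$ points are selected.

Every $\mathbf p_Z$ is within $6a$ of a selected point $\mathbf p_{Z'}$. By (a) and (b), $Z$ and $Z'$ lie in the same cluster of level $s-1$. This proves (ii).

Taking $\Phi=\mathbb R^n$ and $s=\sigma+b+2$ shows that a piece of depth $\sigma<L$ meets $O(1)$ clusters of level $\sigma+b+1$. Taking $Y=X$ and $s=b+1$ bounds the number of pieces of depth $0$. These bounds, like the complexity of $\mathscr P_Y$, are independent of $L$. Hence (i) holds too.

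Output the closed convex hulls of the pieces of depth $L$, for all groups. They complete the cover, and (10) gives the required bound on $\varphi$. Their number is $O(T^{n+4\delta}\log T)$, which is at most $T^{n+5\delta}$ for large $L$.

For fixed $T$, the atoms and pieces have bounded number and complexity. Each distance is computed in linear time, and the groups can be found by exhaustive search. The rest consists of boundedly many calls to A($n$) and Lemma 3.4. □

We now transfer this result to arbitrary quasiconvex terms. Take $c$ from Corollary 3.3, and fix $T>2$ as in Proposition 3.8.

**Proposition 3.9.** *Given $\boldsymbol\ell$, one can in $O(r)$ expected operations update $z$, cover $S$ by $O(1)$ polytopes $P$, and compute the vectors $\boldsymbol\ell^P$, so that*

$$z-\langle\boldsymbol\ell^P\rangle\le\frac2T\max\{z-\langle\boldsymbol\ell\rangle,0\}\tag{11}$$

*for every $P$, and $\langle\boldsymbol\ell^P\rangle\ge z$ for all but at most $T^{n+\delta}$ of them.*

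*Proof.* Let $\Delta_1,\dots,\Delta_M$, with $M\le T^c$, be given by Corollary 3.3. Put $g=z-\langle\boldsymbol\ell\rangle$ for the updated $z$. If $g\le0$, return $S$.

Otherwise $\langle\boldsymbol\ell^{\Delta_k}\rangle-\langle\boldsymbol\ell\rangle>(1-T^{-2})g$ for every $k$. We can thus choose numbers $v_{ik}\ge0$ such that

$$\sum_iv_{ik}=(1-T^{-2})g,\qquad\ell_i+v_{ik}<\min_{\Delta_k}f_i\quad\text{whenever }v_{ik}>0.$$

For $v_{ik}>0$, use (O3) to find an open halfspace $H_{ik}$ that contains $\{f_i\le\ell_i+v_{ik}\}$ and misses $\Delta_k$. Define

$$K_i(s)=\bigcap_{k:\,v_{ik}>s}H_{ik},\qquad0\le s<\max_kv_{ik}.$$

For each $i$, there are at most $M$ distinct cells $K_i(s)$. Give each a weight equal to the length of its range of $s$, divided by $g$.

The total weight is at most $M$, and each cell has at most $M$ facets. A point of $\Delta_k$ lies outside $K_i(s)$ whenever $s<v_{ik}$, so $\varphi\ge1-T^{-2}$ on $S$. Hence Proposition 3.8 applies.

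Since $K_i(s)$ contains $\{f_i\le\ell_i+s\}$, a polytope $P$ disjoint from $K_i(s)$ has $\min_Pf_i>\ell_i+s$. Integrating over $s$ and summing over $i$ gives

$$\langle\boldsymbol\ell^P\rangle-\langle\boldsymbol\ell\rangle\ge g\,\varphi(P),$$

from which both assertions follow. Each $\boldsymbol\ell^P$ is computed by triangulating $P$ and applying (O1). □

We call this procedure *refine*.

### 3.4 Description of the algorithm

A subproblem is a pair $(Q,\boldsymbol\ell)$ with $\ell_i\le\min_Qf_i$ for all $i$. The procedure *refine* uses only $\boldsymbol\ell$, so its cost does not grow with the complexity of $Q$. An intersection $Q\cap P$ is stored as $P$ with a pointer to $Q$.

```
algorithm sum_quasi
begin
   for i = 1,...,r do ℓ_i := min of f_i over S;
   let x be the point returned by split(S, ℓ);  z := F(x);
   Open := {(S, ℓ)};  Closed := ∅;
   for k = 1,..., ⌈log(1/(κε)) / log(T/2)⌉ do begin
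      Next := ∅;
      for each (Q, ℓ) in Open do begin
         call refine(ℓ), updating the incumbent x and its value z;
         for each returned polytope P do
            if ⟨ℓ^P⟩ ≥ z then add Q ∩ P to Closed
            else add (Q ∩ P, ℓ^P) to Next
      end;
      Open := Next
   end;
   return x and the polytopes in Closed and Open
end;
```

**Theorem 3.10.** *Fix $n$ and $\delta>0$. For a suitable constant $T$, the algorithm* sum_quasi *returns, for every instance of (1) and every $0<\varepsilon<1$, an $\varepsilon$-certificate of size $O(\varepsilon^{-n-\delta})$. Its expected number of operations, in the sense of Section 2.2, is $O(r\varepsilon^{-n-\delta})$. The constants depend only on $n$ and $\delta$.*

*Proof.* In the initial call of *split*, let $\Delta'$ be a simplex containing an optimal solution. By (4),

$$\kappa\bigl(z-\beta(S)\bigr)\le\beta(\Delta')-\beta(S)\le\Gamma.$$

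The value $z$ never increases. By (11), every open subproblem after round $k$ therefore satisfies

$$z-\langle\boldsymbol\ell\rangle\le(2/T)^k\,\Gamma/\kappa,$$

and this is at most $\varepsilon\Gamma$ after the last round. Passing to $(Q\cap P,\boldsymbol\ell^P)$ preserves both the covering of $S$ and the validity of the termwise bounds. Every closed polytope has $\beta\ge z$, where $\beta(\emptyset)=+\infty$. Thus the output is an $\varepsilon$-certificate.

Use Proposition 3.9 with $\delta/2$. At most $T^{(n+\delta/2)k}$ subproblems are open after round $k$. Each call of *refine* costs $O(r)$ expected operations and produces $O(1)$ polytopes. The stated bounds follow if $T$ is so large that

$$(n+\delta/2)\frac{\log T}{\log(T/2)}\le n+\delta.\qquad\square$$

**Corollary 3.11.** *In fixed dimension $n$, a sum of $r$ terms of the form (2) can be minimized to within a certified factor $1+\varepsilon$ in $O(r\varepsilon^{-n-\delta})$ expected operations. The constant is independent of the functions $a_i,b_i,\psi_i$.*

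*Proof.* Extend the terms by $+\infty$ to a simplex containing their domain. They are nonnegative, so $\Gamma\le F^*$. □

The theorem also gives a one-sided cutting lemma for arbitrary convex sets.

**Corollary 3.12.** *Let finitely many compact convex subsets of $S$ have total weight $1$, and suppose that no point lies in weight more than $w$. Then $S$ can be covered by $O(\varepsilon^{-n-\delta})$ polytopes, each meeting sets of total weight at most $w+\varepsilon$.*

*Proof.* Let $f_i$ be zero on the $i$th set and equal to its weight elsewhere. Then $F^*\ge1-w$, $\Gamma\le1$, and $1-\beta(Q)$ is the weight meeting $Q$. □

## 4 Lower bounds

In this section, we show that the exponent is optimal, and that neither rectangles nor concave terms allow a similar theorem. In each example, the terms are $+\infty$ outside the stated domain.

**Proposition 4.1.** *For every $n$ and $0<\varepsilon<1$, the following hold.*

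(i) *There is an instance with $2n$ affine terms, nonnegative on a cube, for which every $\varepsilon$-certificate has size at least $\varepsilon^{-n}$.*

(ii) *Suppose that $\beta(Q)$ may be replaced by $\inf_Q\sum_ig_i$, where each $g_i$ is any convex underestimator of $f_i$ on $Q$. Some instance of (1) still requires at least $(2n\varepsilon)^{-n}$ polytopes.*

*Proof.* (i) Take the terms $x_j$ and $1-x_j$ on $[0,1]^n$, so that $F=\Gamma=n$. Then $n-\beta(Q)$ is the sum of the coordinate widths of $Q\cap[0,1]^n$. If this sum is at most $\varepsilon n$, the intersection has volume at most $\varepsilon^n$.

(ii) Let $m=\lceil1/(n\varepsilon)\rceil$. For $1\le j\le n$ and $1\le k\le m$, let $f_{jk}$ on $[1,m]^n$ equal $0$ where $x_j=k$ and $1$ elsewhere. Every integer point is optimal, and $\varepsilon\Gamma=\varepsilon n(m-1)<1$.

Suppose that $Q$ contains distinct integer points $\mathbf p,\mathbf p'$ of the cube that are congruent modulo $2$, and let $\mathbf y$ be their midpoint. Each $g_{jk}(\mathbf y)$ is at most the average of $f_{jk}(\mathbf p)$ and $f_{jk}(\mathbf p')$. If $p_j\ne p'_j$ and $k=y_j$, this average is $1$, whereas $g_{jk}(\mathbf y)\le0$. The bound on $Q$ is therefore at most $F^*-1$, which is insufficient. Thus each polytope contains at most $2^n$ of the $m^n$ integer points. □

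Rectangles fail already for two terms of the kind studied in [13]. Take $|x_1-x_2+\tau|^q$ and $|x_1-x_2-\tau|^q$ on $[0,1]^2$, with $0<\tau<1$, so that $F^*=\Gamma=2\tau^q$. An axis-parallel rectangle containing two diagonal points $(s,s)$ and $(s+\tau,s+\tau)$ of the square has bound zero. Hence at least $1/\tau$ rectangles are needed for any $\varepsilon<1$, whatever the subdivision rule.

For concave terms, the size can be exponential in $r$, even in the plane. Let $r=4m$, and choose a distinct point $\mathbf p_I$ on the unit circle for each set $I$ of $2m$ indices. On the unit disk, let $f_i$ equal $0$ at the points $\mathbf p_I$ with $i\in I$, and $1$ elsewhere. These terms are concave and lower semicontinuous on the disk, and $F^*=\Gamma=2m$. If $\beta(Q)\ge m$, the sets $I$ with $\mathbf p_I\in Q$ together contain at most $3m$ indices. A $\tfrac12$-certificate therefore has size at least

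$$\binom{4m}{2m}\Big/\binom{3m}{2m}\ge(4/3)^{r/2}.$$

We conclude that the worst-case size of a termwise certificate for (1) is $\varepsilon^{-n-o(1)}$ in every fixed dimension, however many terms there are. The lower bounds concern such certificates, and do not exclude faster algorithms of a different kind. The constants in the merging rule are very large, and we make no claim about its practical speed. The procedure *split* is much simpler, and by itself gives a bound that is polynomial in $1/\varepsilon$ and independent of the data. Whether it also outperforms the rectangular rule of [13] on real reconstruction problems remains to be tested.
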